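\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\mar}{\mathsf{mar}}
\newcommand{\Put}{\mathsf{Put}}
\newcommand{\Sch}{\mathsf{Sch}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
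\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Separations between LP- and LMI-relaxations]
{Arbitrarily large separations between LP- and LMI-relaxations
of constrained optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare five hierarchies of moment relaxations for polynomial optimal
control problems (OCPs) with fixed final time and compact state, control
and terminal constraints. They are the LMI-relaxations of Lasserre,
Henrion, Prieur and Tr\'elat, their Putinar and Schm\"udgen versions, the
Krivine--Handelman LP-relaxations, and the relaxations with exact moment
cones. Unless the second of two hierarchies dominates the first by
definition, there is an OCP on which the first converges faster than any
prescribed positive sequence, and the second more slowly than any
prescribed null sequence. In particular, LP-relaxations can beat
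LMI-relaxations by an arbitrary margin, and conversely. The examples have
fixed dimension and degree. They use equality constraints on the state and
four irrational coefficients, chosen in terms of the two sequences. Fast
convergence cannot be replaced by finite convergence: if one hierarchy is
exact at some order, then all five converge at a polynomial rate.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Occupation measures turn a nonlinear optimal control problem (OCP) into an
infinite-dimensional linear program, whose value is that of the OCP under
convexity assumptions; see Vinter \cite{vinter}. When the data are
polynomial, Lasserre, Henrion, Prieur and Tr\'elat \cite{lhpt} approximate
this program by a hierarchy of linear matrix inequality (LMI) relaxations.
They prove that the resulting lower bounds converge, for compact state,
control and terminal constraints satisfying Putinar's condition.

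To build such a hierarchy one has to choose a certificate of positivity.
The choice in \cite{lhpt} is Putinar's \cite{putinar}, applied to the time,
state and control marginals of the occupation measure. One can also apply
it to the joint measure, as is now usual, or use the certificates of
Schm\"udgen \cite{schmudgen}. The certificates of Krivine \cite{krivine} and
Handelman \cite{handelman} lead to linear programs (LPs), as in Helmes,
R\"ohl and Stockbridge \cite{helmes}. This last option is discussed in
\cite[\S3.1]{lhpt}, where LMIs are preferred on the strength of a comparison
made on a related problem \cite{prieto}. It is natural to ask whether some
theorem supports this preference, and how much the choice can matter.

For a fixed static problem, its effect is limited, since these certificates
give polynomial rates of convergence; see Schweighofer \cite{schweighofer},
de Klerk and Laurent \cite{deklerk}, Baldi and Mourrain \cite{baldi}, and the
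recent degree bounds in \cite{hvz,zhao}. For OCPs, rates were obtained under
additional assumptions by Korda, Henrion and Jones \cite{korda} and by
Schlosser, Tacchi and Lazarev \cite{schlosser}. They first find a nearly
optimal polynomial subsolution of the Hamilton--Jacobi--Bellman (HJB)
equation, and then bound the degree of its certificate. Gamertsfelder and
Mourrain \cite{gamertsfelder} prove a polynomial rate for generalized moment
problems whose dual has a polynomial optimal solution. These results suggest
that the choice of certificate should be harmless when good subsolutions of
low degree exist.

\medskip

{\bf Contribution.} We show that, in the generality of \cite{lhpt}, this
choice can have an arbitrarily large effect. Let $\delta_r>0$ tend to zero
as fast as one wishes, and let $\varepsilon_r$ tend to zero as slowly as one
wishes. Theorem \ref{main} gives OCPs which satisfy all the assumptions of
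the convergence theorem of \cite{lhpt}, including convexity, and on which one
hierarchy has error at most $\delta_r$ and another has error at least
$\varepsilon_r$, at \emph{every} large order $r$. This holds for each ordered
pair of our five hierarchies that is not excluded by an inclusion of cones.
In particular:

$\bullet$ The LP-relaxations can be arbitrarily fast while the
LMI-relaxations, marginal or joint, are arbitrarily slow. The reverse also
occurs.

$\bullet$ The relaxations as defined in \cite{lhpt} can be arbitrarily slow
while their usual joint version is arbitrarily fast.

$\bullet$ Polynomial subsolutions of degree $2r$ can be optimal up to
$\delta_r$, while even Schm\"udgen's relaxation has error at least
$\varepsilon_r$. So the speed of approximation by polynomial subsolutions,
however high, does not by itself imply any rate for the LMI-relaxations.

Theorem \ref{converse} shows that $\delta_r>0$ cannot be replaced by
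$\delta_r=0$ for any pair. The examples are worst cases: their state
constraints have empty interior, and four of their coefficients are
irrational numbers which depend on the two sequences.

To our knowledge, no such separation was known. The closest results are the
examples of Halaseh, Magron and Skomra \cite{halaseh}, where dual attainment
holds for a moment problem and fails for its relaxations. The slow
convergence described by Henrion and Safey El Din \cite{henrion} concerns
families of static problems, each of which has a polynomial rate. Our
construction starts from classical nonnegative polynomials that lack a
certificate of a given type \cite{lasserre,deklerk,scheiderer}. It also uses
pairs of Liouville numbers with interlaced approximations, a device from
small divisor theory (see e.g.\ Yoccoz \cite{yoccoz}). The new ingredient is a
control system which turns the absence of one certificate into an arbitrary
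separation.

\section{Five hierarchies of relaxations}

\subsection{The optimal control problem}
Let $f$, $h$ and $H$ be polynomial. The OCP is to minimize
$\int_0^1h(t,x,u)\,dt+H(x(1))$ subject to
\[
\dot x=f(t,x,u),\quad x(0)=x_0,\quad (x(t),u(t))\in\bX\times\bU,\quad
x(1)\in\bK.
\]
We assume that an admissible control exists, and write $J^*$ for the optimal
value. Put $\bS=[0,1]\times\bX\times\bU$ and
$\cD\varphi=\partial_t\varphi+\langle f,\nabla_x\varphi\rangle$. The linear
program $\bP$ of \cite{lhpt} minimizes $\int h\,d\mu+\int H\,d\nu$ over
nonnegative measures $\mu$ on $\bS$ and $\nu$ on $\bK$ such that
$\int\varphi(1,\cdot)\,d\nu-\int\cD\varphi\,d\mu=\varphi(0,x_0)$ for all
$\varphi\in\RR[t,x]$. One has $\min\bP\le J^*$.

\subsection{Notations and definitions}
Each of the sets $[0,1]$, $\bX$, $\bU$, $\bK$ is described by finitely many
polynomial inequalities $\psi\ge0$, and we call the $\psi$ its
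\emph{generators}. An equality counts as two opposite inequalities. We assume
throughout that, in each description, every variable is confined to $[0,1]$
or to $[-1,1]$ by the two corresponding linear generators and their product.
Thus $1-\eta^2$ is a sum of generators for every variable $\eta$, and
Putinar's condition holds.

For each of the following \emph{types} $\A$, we define a convex cone
$\cC_r^\A(\bS)$. It consists of the sums of the terms listed, each term having
degree at most $2r$. The letter $\sigma$ denotes a sum of squares (s.o.s.).
\begin{itemize}
\item[$\mar$:] $\sigma(t,x,u)$, and $\sigma\psi$, where $\sigma$ and the
generator $\psi$ both depend on $t$ only, on $x$ only, or on $u$ only.
\item[$\Put$:] $\sigma(t,x,u)$, and $\sigma(t,x,u)$ times a generator.
\item[$\Sch$:] $\sigma(t,x,u)$ times a product of generators.
\item[$\LP$:] a nonnegative constant times a product of generators.
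\item[$\pos$:] any polynomial which is nonnegative on $\bS$.
\end{itemize}
Products may be empty or have repeated factors. The cones $\cC_r^\A(\bK)$ in
$\RR[x]$ are defined in the same way, with $\mar$ and $\Put$ coinciding. The
inclusions between these cones give the partial order generated by
\begin{equation}\label{order}
\mar\preceq\Put\preceq\Sch\preceq\pos,\qquad \LP\preceq\Sch.
\end{equation}

Let $2r$ exceed the degrees of all the data. The relaxation of type $\A$ and
order $r$ is the following problem over linear functionals $L$ and $\Lambda$
on polynomials of degree at most $2r$:
\begin{equation}\label{relax}
\bQ_r^\A:\ \left\{\begin{array}{l}
\inf\ L(h)+\Lambda(H)\\[2pt]
L\ge0\text{ on }\cC_r^\A(\bS),\qquad \Lambda\ge0\text{ on }\cC_r^\A(\bK),\\[2pt]
\Lambda(\varphi(1,\cdot))-L(\cD\varphi)=\varphi(0,x_0)
\quad\text{if }\deg\varphi\le2r-\deg f.
\end{array}\right.
\end{equation}
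The test functions $1$ and $t$ give $\Lambda(1)=L(1)=1$. The \emph{error} is
\[
E_r^\A:=\min\bP-\inf\bQ_r^\A\ \ge0.
\]
If $\A\preceq\B$, then $E_r^\B\le E_r^\A$.

The relaxation $\bQ_r^\mar$ is the relaxation $\bQ_r$ of \cite{lhpt}, up to a
bounded shift of $r$ which does not affect our statements. Hence
$E_r^\mar\to0$ by \cite[Theorem 3.6]{lhpt}. The same proof, with Krivine's
theorem in place of Putinar's, gives $E_r^\LP\to0$. By duality (see
\S\ref{pfconverse}), $\inf\bQ_r^\pos$ is the supremum of $\varphi(0,x_0)$ over
polynomial HJB subsolutions $\varphi$ of degree at most $2r-\deg f$.

\subsection{Main results}

\begin{theorem}\label{main}
Let $\A$ and $\B$ be types such that $\A\preceq\B$ does not hold. Let
$(\delta_r)$ and $(\varepsilon_r)$ be positive sequences, with
$\varepsilon_r\to0$. Then there is an OCP as above, with $h=0$, with all sets
$f(t,x,\bU)$ convex, and with $\min\bP=J^*=0$, such that
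\[
E_r^\A\le\delta_r\qquad\text{and}\qquad E_r^\B\ge\varepsilon_r
\qquad\text{for all sufficiently large }r.
\]
It has $117$ states, $34$ controls, and data of degree at most $6$. It depends
on the two sequences only through four real parameters in $f$.
\end{theorem}

\begin{theorem}\label{converse}
Consider any OCP as above, and suppose that $E_{r_*}^\A=0$ for some type $\A$
and some order $r_*$. Then there is $c>0$ such that $E_r^\B=O(r^{-c})$ for all
five types $\B$.
\end{theorem}

The examples are described in \S\ref{examples}, and the proofs are given in
the Appendix.

\section{The separating examples}\label{examples}

If Theorem \ref{main} holds for $(\A,\B)$, then it holds for $(\A',\B')$
whenever $\A\preceq\A'$ and $\B'\preceq\B$. By (\ref{order}), its twelve cases
therefore follow from the four in this table.
\begin{equation}\label{table}
\begin{array}{c|c|l}
\A&\B&\chi(t,\xi)\\ \hline
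\mar&\LP&(2\xi_1-1)^2\\
\LP&\Put&\xi_1\xi_2\\
\pos&\Sch&M(2\xi_1-1,2\xi_2-1,2\xi_3-1)\\
\Put&\mar&t^2\xi_1
\end{array}
\end{equation}
Here $\xi\in\Xi:=[0,1]^3$, and
$M(\eta)=\eta_1^4\eta_2^2+\eta_1^2\eta_2^4+\eta_3^6-3\eta_1^2\eta_2^2\eta_3^2$
is Motzkin's form, which is nonnegative but not s.o.s. In each row, $\chi$ has
a certificate of type $\A$, and there is $\xi^\circ\in\Xi$ with
$\chi(t,\xi^\circ)=0$ for all $t$. From now on we fix one row.

\subsection{The underlying idea}
The controller chooses a radius $a$, and then moves two points around circles
of that radius, with speeds in the ratio $1:\alpha$. Both points must return
to their starting positions. Since $a$ may be small, any number of turns fits
in a bounded time. So a loop with $a>0$ exists exactly when $\alpha$ is
rational. Only such loops earn a reward.

A control $v\ge0$ can correct the ratio, subject to $\int_0^1(\chi+v)\,dt=0$.
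This forces $v=0$ in the OCP, and also in the relaxations of type $\A$. These
relaxations then exploit the irrationality of $\alpha$ by dividing by the
numbers $j-k\alpha$, which costs no degree, however small they are. The
relaxations of type $\B$ allow a small positive $v$ at every order. If $\alpha$
is very close to a rational number, they collect the corresponding reward up
to a very high order.

Two more circles, with speeds $\theta_1$ and $\theta_2$, serve to accelerate
type $\A$. They make the reward provably tiny whenever $\theta_1$ or $\theta_2$
has a very good rational approximation.

\subsection{The control system}
The system consists of two \emph{blocks}, one further state $b$, and further
controls $v$ and $\xi$, with
\[
\dot b=\chi(t,\xi)+v.
\]
A block depends on parameters $\theta_1,\theta_2,\alpha\in(0,1)$. The two
blocks have separate variables and the same $\theta_1,\theta_2$. The first has
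$\alpha=\alpha_1$ and the second has $\alpha=\alpha_2$. We describe one block,
using complex notation for pairs of real variables or equations.

The states are $\ba=(a,c_1,c_2)\in\RR^3$ and
$\zeta=(z_0,z_1,z_2,z_3,d,\tau,l)\in\CC^4\times\RR^3$. The controls are
$w\in\RR^3$, $u_0,\dots,u_3,\gamma_1\in\CC$ and $\gamma_0,\kappa\in\RR$. We
abbreviate
\begin{gather*}
y_j=a+z_j,\qquad s=\frac{y_0+y_3}{4},\qquad
\omega=\frac{|y_0|^2+|y_3|^2}{8},\qquad \rho=a^2-l,\\
m=\gamma_0^2+|\gamma_1|^2,\qquad g=2\gamma_0\gamma_1.
\end{gather*}
The dynamics are
\begin{equation}\label{dyn}
\dot\ba=w,\qquad \dot z_j=u_j,\qquad \dot d=\re g,\qquad \dot\tau=m,\qquad
\dot l=\kappa^2.
\end{equation}
We impose the following \emph{relations}:
\begin{gather}
w_1\zeta=w_2\zeta=w_3\zeta=0,\label{r1}\\
au_0=\ii my_0,\qquad au_j=-\ii\theta_jmy_j\ \ (j=1,2),\qquad
au_3=-\ii(\alpha m+v)y_3,\label{r2}\\
(a-s)g=ms,\label{r3}\\
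a^2\kappa^2=m\rho.\label{r4}
\end{gather}
These are $44$ real equations $R(x,u)=0$. To keep the constraints in the
product form $\bX\times\bU$, we add for each of them a state $e$, with dynamics
$\dot e=R(x,u)$ and state constraint $e=0$.

The sets are described as follows, with the constraints repeated for each
block.
\begin{itemize}
\item The variables $a,c_1,c_2,\tau,\kappa,v,\xi_1,\xi_2,\xi_3$ lie in $[0,1]$.
All other real state and control variables lie in $[-1,1]$.
\item $\bX$ has the equalities $e=0$ and $|y_j|^2=a^2$ for $0\le j\le3$, and
the generators $\omega\pm\re(s^2)$ and $\omega\pm\im(s^2)$.
\item $\bU$ has the generators $1-m$, $m\pm\re g$ and $m\pm\im g$.
\item $\bK$ has all the generators of $\bX$, and the constraints
\begin{equation}\label{term}
\begin{gathered}
b=0,\qquad z_0=z_3=0,\qquad \tau=\tfrac14,\qquad d\ge a^2,\qquad \rho\ge0,\\
\re y_j=a(1-a^2c_j^2)\quad(j=1,2).
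\end{gathered}
\end{equation}
\end{itemize}
The eight generators written with $\pm$ are nonnegative quadratic forms, hence
s.o.s. They do not change the sets, and are listed so that the LP-relaxations
can use them. Finally, $x_0=0$, $h=0$, and $-H$ is the sum over the two blocks
of the \emph{reward} $c_1^2c_2^2\rho$.

For fixed $(t,x)$, the map $f$ is affine in $w$, $u_j$, $\kappa^2$, $(m,g)$, $v$
and $\chi(t,\xi)$. These quantities range independently over convex sets, that
of $(m,g)$ being $\{|g|\le m\le1\}$. Hence $f(t,x,\bU)$ is convex. The constant
control with $\gamma_0=1/2$ in both blocks, $\xi=\xi^\circ$, and all other
components zero, is admissible and has cost $0$. Therefore
\begin{equation}\label{zero}
\min\bP\le J^*\le0.
\end{equation}

\subsection{Bounds on the relaxations}
Theorem \ref{main} follows from the next two results by a choice of the
parameters.

\begin{proposition}\label{fast}
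For every integer $q\ge1$ there are numbers $r(q)\ge q$ and $C(q)>0$,
independent of the four parameters, with the following property. If $\alpha_1$
and $\alpha_2$ are irrational, then
\[
\inf\bQ_r^\A\ge-C(q)\,|p-q\theta_j|
\]
for all $r\ge r(q)$, all integers $0\le p\le q$, and $j=1,2$.
\end{proposition}

\begin{proposition}\label{slow}
Assume that every positive integer has arbitrarily large multiples $k$ with
\begin{equation}\label{liouville}
0<\dist(k\theta_j,\ZZ)\le k^{-2}\qquad(j=1,2).
\end{equation}
Then there are a nonincreasing sequence $\lambda_r>0$, and numbers
$\Gamma(\beta)>0$ for rational $\beta\in(0,1)$, all independent of $\alpha_1$
and $\alpha_2$, with the following property. If
$0\le\beta-\alpha_j\le\lambda_r$ for $j=1$ or for $j=2$, then
\[
\inf\bQ_r^\B\le-\Gamma(\beta).
\]
\end{proposition}

\begin{remark}
Irrational data cannot be avoided in Theorem \ref{main}. There are only
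countably many OCPs with rational data, so a diagonal argument gives one null
sequence which eventually exceeds the errors of each of them.
\end{remark}

\begin{remark}
Take $\theta_1,\theta_2$ as in \S\ref{pfmain}, and let $\alpha_2$ be
irrational. Then $\min\bP=0$ for every irrational $\alpha_1$. For rational
$\alpha_1$, the curve in \S\ref{pfslow}, with $\xi\equiv\xi^\circ$, is an
admissible trajectory of negative cost. So the value is discontinuous in $f$,
even along a family of feasible problems. In particular, the passage to the
limit in \cite[Theorem 4.1]{lhpt} is not valid for every approximating
sequence of polynomial data. We do not use that theorem.
\end{remark}

\appendix
\section{Proofs}

We shall use the identity
\begin{equation}\label{product}
2(G_1G_2\pm F_1F_2)=(G_1+F_1)(G_2\pm F_2)+(G_1-F_1)(G_2\mp F_2).
\end{equation}
If a convex cone is closed under products and contains $G_1\pm F_1$ and
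$G_2\pm F_2$, it thus contains $G_1G_2\pm F_1F_2$. In particular, $1\pm F$ has
a certificate of type $\LP$ for every monomial $F$. Also, if
$F=\eta_1\cdots\eta_k$ is a product of variables, then
\begin{equation}\label{telescope}
1-F^2=\sum_{j=1}^k(\eta_1\cdots\eta_{j-1})^2(1-\eta_j^2).
\end{equation}

\subsection{Proof of Proposition \ref{fast}}
Let $(L,\Lambda)$ be feasible for $\bQ_r^\A$. Then $L(\chi)\ge0$, and
$(L,\Lambda)$ is feasible for $\bQ_r^\mar$ or for $\bQ_r^\LP$. We use nothing
else about $\A$. All polynomials and certificates below have degrees bounded
in terms of $q$ alone, and $r(q)$ is chosen large enough to accommodate them.
We extend $L$ and $\Lambda$ to complex polynomials by linearity.

\medskip\noindent{\bf Step 0: rules valid for both types.}
Call \emph{weight} any monomial in $a^2,c_1^2,c_2^2$. A weight is both a square
and a product of generators. We claim the following.
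\begin{itemize}
\item[(a)] $|L(F)|\le1$ for every monomial $F$ in $(x,u)$.
\item[(b)] $L$ vanishes on polynomial multiples of the equalities of $\bX$, and
$\Lambda$ on those of the equalities of $\bK$.
\item[(c)] $L(RG)=0$ for every relation $R=0$ and every $G\in\RR[x]$.
\item[(d)] $L(vF)=0$ for every polynomial $F$.
\item[(e)] If $W,W'$ are weights and $\psi$ is a generator of $\bK$, then
$\Lambda(W\psi)\ge0$ and $0\le\Lambda(WW')\le\Lambda(W)$.
\end{itemize}
For type $\mar$, the functional $L$ is nonnegative on squares, so it satisfies
the Cauchy--Schwarz inequality.

For (a), type $\LP$ has the certificates of $1\pm F$. For type $\mar$, write
$F=F_1(x)F_2(u)$. Then $L(F)^2\le L(F_1^2)L(F_2^2)\le1$ by (\ref{telescope}).

For (b), let $\psi$ and $-\psi$ be generators. Every polynomial is a linear
combination of products of linear generators, which settles type $\LP$. Every
$G\in\RR[x]$ is a difference of two squares, so $\pm\psi G$ have certificates
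of type $\mar$. This settles $\Lambda$. It also gives $L(\psi^2)=0$ for an
equality of $\bX$, and Cauchy--Schwarz gives $L(\psi F)=0$ for all $F$.

For (c), use the test function $eG$ in (\ref{relax}). It gives
$\Lambda(eG)=L(RG)+L(e\,\cD G)$, and the terms containing $e$ vanish by (b).

For (d), the test function $b$ gives $L(\chi)+L(v)=\Lambda(b)=0$. Both terms
are nonnegative, so $L(v)=0$. For type $\LP$, we conclude from
$L(v(1\pm F))\ge0$ for monomials $F$. For type $\mar$, the generator $v(1-v)$
gives $L(v^2)=0$, and we apply Cauchy--Schwarz.

Finally, (e) follows from the definition of the cones and (\ref{telescope}).

We now work in one block. For a complex polynomial $\varphi$ in the real
coordinates of $(\ba,\zeta)$, put $\varphi^\circ=\varphi(\ba,0)$. Let
$\cD_\zeta\varphi$ be the part of $\cD\varphi$ which comes from differentiating
in $\zeta$. The derivatives of $\varphi-\varphi^\circ$ with respect to $\ba$ lie
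in the ideal generated by the coordinates of $\zeta$. So (\ref{r1}) and (c)
show that their contribution to $L(\cD(\varphi-\varphi^\circ))$ is zero. As
$\varphi-\varphi^\circ$ vanishes at $x_0$, we obtain
\begin{equation}\label{key}
\Lambda(\varphi-\varphi^\circ)=L(\cD_\zeta\varphi).
\end{equation}

\medskip\noindent{\bf Step 1: irrationality of $\alpha$.}
Let $V$ be a monomial in $\ba$, and let $j,k\ge0$ be integers, not both zero.
Take $\varphi=aVy_0^jy_3^k$. The left side of (\ref{key}) vanishes, since
$z_0=z_3=0$ are equalities of $\bK$. By (\ref{r2}), (c) and (d), the right side
is $\ii(j-k\alpha)L(mVy_0^jy_3^k)$. Since $j-k\alpha\ne0$, we get
$L(mVy_0^jy_3^k)=0$. Hence $L(mVs^k)=0$ for $k\ge1$. Now
\[
(a^{2n}-s^{2n})g=(a-s)g\sum_{k=0}^{2n-1}a^{2n-1-k}s^k,
\]
and (\ref{r3}) allows us to replace $(a-s)g$ by $ms$ under $L$. Thus, for every
weight $W$ and every $n\ge1$,
\begin{equation}\label{swap}
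L(Wa^{2n}g)=L(Ws^{2n}g).
\end{equation}

\medskip\noindent{\bf Step 2: decay of the moments of $a$.}
The polynomial $\re(s^{2n}g)$ is a signed sum of $2^n$ products. Each consists
of $n$ factors from $\{\re(s^2),\im(s^2)\}$ and one factor from
$\{\re g,\im g\}$. By (\ref{product}), $2^n\omega^nm-\re(s^{2n}g)$ is a
nonnegative combination of products of the eight s.o.s.\ generators. Its
product with $W$ therefore has certificates of both types. Moreover,
$\omega=a^2/4$ modulo the equalities of $\bX$. With (\ref{swap}), this gives
\[
L(Wa^{2n}\re g)\le2^{-n}L(Wa^{2n}m).
\]
By (\ref{key}), the left side is $\Lambda(Wa^{2n}d)$, and
$L(Wa^{2n}m)=\Lambda(Wa^{2n}\tau)$. Using the terminal constraints $d\ge a^2$
and $\tau=1/4$, we get $\Lambda(Wa^{2n+2})\le2^{-n-2}\Lambda(Wa^{2n})$.
From now on put $W=c_1^2c_2^2$ and $\mu_n=\Lambda(Wa^{2n})\ge0$, so that
\begin{equation}\label{decay}
\mu_{n+1}\le2^{-n-2}\mu_n.
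\end{equation}

\medskip\noindent{\bf Step 3: rational approximation of $\theta_j$.}
By symmetry we may take $j=1$. Let $T_q$ be the Chebyshev polynomial, and write
\[
1-T_q(1-\eta)=q^2\eta+\sum_{k=2}^qt_k\eta^k,\qquad B=\sum_{k=2}^q|t_k|.
\]
Fix an even $n>q$ with $2^n\ge B$, and take
$\varphi=c_2^2a^{2n-p-q}y_0^py_1^q$. Then $\varphi^\circ=c_2^2a^{2n}$. The
identity $\re(y^q)=|y|^qT_q(\re y/|y|)$ expresses $\re(y^q)$ as a polynomial in
$\re y$ and $|y|^2$. So, modulo the equalities of $\bK$,
\[
\re\varphi=c_2^2a^{2n}\,T_q(1-a^2c_1^2).
\]
By (\ref{r2}) and (c),
\[
L(\cD_\zeta\varphi)=\ii(p-q\theta_1)\,L(mc_2^2a^{2n-p-q-1}y_0^py_1^q).
\]
By (a), the last factor is bounded by a constant $C_1(q)$. The real part of
(\ref{key}) therefore gives
\[
\Lambda\bigl(c_2^2a^{2n}(1-T_q(1-a^2c_1^2))\bigr)\le C_1(q)\,|p-q\theta_1|.
\]
By (e), the left side is at least $q^2\mu_{n+1}-B\mu_{n+2}$, which is at least
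$\mu_{n+1}/2$ by (\ref{decay}). Hence
\begin{equation}\label{small}
\mu_{n+1}\le2C_1(q)\,|p-q\theta_1|.
\end{equation}

\medskip\noindent{\bf Step 4: the reward.}
With the same $n$, take
\[
\varphi=W\rho\sum_{k=0}^n\frac{\tau^ka^{2(n-k)}}{k!},\qquad\text{so that}\qquad
\varphi^\circ=Wa^{2n+2}.
\]
From (\ref{dyn}),
\[
\cD_\zeta\varphi=-\frac{W\kappa^2\tau^n}{n!}
+W(m\rho-a^2\kappa^2)\sum_{k=0}^{n-1}\frac{\tau^ka^{2(n-1-k)}}{k!}.
\]
The functional $L$ vanishes on the second term, by (\ref{r4}) and (c). The
monomial $W\kappa^2\tau^n$ is a square and a product of generators. So
$L(\cD_\zeta\varphi)\le0$, and (\ref{key}) gives $\Lambda(\varphi)\le\mu_{n+1}$.
In $\Lambda(\varphi)$ we may replace $\tau$ by $1/4$, and then every term is
nonnegative by (e). Keeping only $k=n$ and using (\ref{small}), we find
\[
\Lambda(c_1^2c_2^2\rho)\le4^nn!\,\mu_{n+1}\le2\cdot4^nn!\,C_1(q)\,|p-q\theta_1|.
\]
Adding this bound over the two blocks completes the proof. \qed

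\subsection{Proof of Proposition \ref{slow}}\label{pfslow}
We first show that type $\B$ can give $\chi$ a negative integral.

\begin{lemma}\label{leak}
For each $r\ge3$ there is $\lambda_r>0$ with the following property. For every
$\lambda\in[0,\lambda_r]$ there are linear functionals $\ell_1,\ell_2$ on
polynomials in $\xi$ of degree at most $2r$, with $\ell_j(1)=1$ and
$|\ell_j(\chi(t,\cdot))|\le1$ for $t\in[0,1]$, such that
\begin{equation}\label{negative}
\int_0^{1/4}\ell_1(\chi(t,\cdot))\,dt+\int_{1/4}^{1/2}\ell_2(\chi(t,\cdot))\,dt
=-\lambda,
\end{equation}
and such that:
\begin{itemize}
\item[(i)] if $\B\ne\mar$, both are nonnegative on $\cC_r^\B(\Xi)$;
\item[(ii)] if $\B=\mar$, both are nonnegative on squares, and $\ell_1+\ell_2$
is nonnegative on $\cC_r^\pos(\Xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to obtain (i) or (ii), with $\ell_j(1)=1$ and a negative left side
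in (\ref{negative}). Indeed, taking convex combinations with the evaluation at
$\xi^\circ$ preserves (i) and (ii), and multiplies the values on $\chi$ by any
desired factor in $[0,1]$.

In the first three rows of (\ref{table}) we have $\chi\notin\cC_r^\B(\Xi)$. We
recall the classical reasons \cite{lasserre,deklerk,scheiderer}.
\begin{itemize}
\item A nonzero element of the $\LP$ cone is positive at the center of $\Xi$,
where $(2\xi_1-1)^2$ vanishes.
\item In a $\Put$ certificate of $\xi_1\xi_2$, each term $\sigma\psi$ (possibly
with $\psi=1$) vanishes on the faces $\xi_1=0$ and $\xi_2=0$. The factor $\psi$
is independent of one of these variables, say $\xi_2$. Then $\xi_2^2$ divides
$\sigma$, so $\xi_1\xi_2^2$ divides the term. Every term thus vanishes to order
three at $0$, which is impossible.
\item All generators are positive at the center of $\Xi$. In a $\Sch$
certificate for the third row, the terms of lowest order at the center would
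therefore express $M$ as a s.o.s.
\end{itemize}
These three cones are closed. Indeed, a certificate has one term for each of
finitely many products of generators, and each term is nonnegative on $\Xi$, so
a bound on the sum bounds all the multipliers. By separation, there is $\ell$
which is nonnegative on the cone and has $\ell(\chi)<0$. Take
$\ell_1(G)=\ell_2(G)=(\ell(G)+G(\xi^\circ))/(\ell(1)+1)$.

In the last row, Taylor's formula and equivalence of norms give a constant $C$,
depending on $r$, such that
\[
G(\epsilon,0,0)+G(-\epsilon,0,0)\ge2G(0)-2C\epsilon^2\int_\Xi G
\]
for all $G\in\cC_r^\pos(\Xi)$ and $0<\epsilon\le1$. So (ii) holds for
\[
\ell_1(G)=\frac{G(\epsilon,0,0)+C\epsilon^2\int_\Xi G}{1+C\epsilon^2},\qquad
\ell_2(G)=\frac{G(-\epsilon,0,0)+C\epsilon^2\int_\Xi G}{1+C\epsilon^2}.
\]
The left side of (\ref{negative}) is $-\epsilon/32+O(\epsilon^2)$, which is
negative for small $\epsilon$.
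\end{proof}

We may take $(\lambda_r)$ nonincreasing. Let $\beta=p/q$, and suppose that one
block, which we call active, has $0\le\beta-\alpha\le\lambda_r$. Choose a
multiple $k$ of $q$ satisfying (\ref{liouville}), and put
\[
a=\frac1{8\pi k},\qquad c_j=\frac{\sqrt2\,|\sin(\pi k\theta_j)|}{a}\quad(j=1,2).
\]
Then $0<c_j\le8\sqrt2\,\pi^2/k$. We fix $k$ so large that $c_1,c_2\le1/4$ and
$a^2\le4^{-p-q-1}$. This choice depends only on $\beta,\theta_1,\theta_2$.

We define the states of the blocks, and all controls except $\xi$, in three
stages. On $[0,1/2]$ they are all zero. On $[1/2,3/4]$, the state $\ba$ of the
active block moves linearly from $0$ to $(a,c_1,c_2)$, and its control $w$ is
the only nonzero control. On $[3/4,1]$ we take $v=\beta-\alpha$, and in both
blocks $w=0$, $m=1$ and $\tau=t-3/4$. In the inactive block, $\gamma_0=1$ and
the remaining variables are zero. In the active block,
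\begin{gather*}
y_0=a\exp(\ii\tau/a),\qquad y_j=a\exp(-\ii\theta_j\tau/a)\ \ (j=1,2),\qquad
y_3=a\exp(-\ii\beta\tau/a),\\
u_j=\dot y_j,\qquad g=\frac{s}{a-s},\qquad \kappa^2=\exp(-\tau/a^2),\qquad
\rho=a^2\kappa^2,
\end{gather*}
and $d$ is the integral of $\re g$. Since $|s|\le a/2$, we have $|g|\le1=m$, so
suitable $\gamma_0,\gamma_1$ exist. Equations (\ref{dyn})--(\ref{r4}) hold at
all stages, as do the constraints of $\bX$ and $\bU$ on these variables.

At $t=1$ we have $\tau/a=2\pi k$. Thus $z_0=z_3=0$, and
$\re y_j=a\cos(2\pi k\theta_j)=a(1-a^2c_j^2)$ for $j=1,2$. Moreover, $4d(1)$ is
the real part of the mean value of
\[
g=\sum_{n\ge1}4^{-n}\bigl(\exp(\ii\vartheta)+\exp(-\ii\beta\vartheta)\bigr)^n
\]
over $0\le\vartheta\le2\pi k$. After expansion, each exponential has a positive
coefficient and mean $0$ or $1$. For $n=p+q$, one of them is constant. Hence
$d(1)\ge4^{-p-q-1}\ge a^2$. Both blocks therefore satisfy their terminal
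constraints, and the total reward is
\[
\Gamma(\beta):=c_1^2c_2^2\,a^2\exp\bigl(-1/(4a^2)\bigr)>0.
\]

It remains to treat $\xi$ and $b$. Apply Lemma \ref{leak} with
$\lambda=(\beta-\alpha)/4$. Let $\ell^t$ be $\ell_1$ on $[0,1/4)$, $\ell_2$ on
$[1/4,1/2)$, and the evaluation at $\xi^\circ$ on $[1/2,1]$. Define $b$ by
$b(0)=0$ and $\dot b=\ell^t(\chi(t,\cdot))+v$. Then $|b|\le1$ and $b(1)=0$.
We now have a Lipschitz curve $x(t)$ in $\bX$ with $x(0)=0$ and $x(1)\in\bK$.
Writing $u'(t)$ for the controls other than $\xi$, set
\[
L(F)=\int_0^1\ell^t\bigl(F(t,x(t),u'(t),\cdot)\bigr)\,dt,\qquad
\Lambda(G)=G(x(1)).
\]
The variable $\xi$ enters $f$ only through the term $\chi$ in $\dot b$. So the
integrand of $L(\cD\varphi)$ is $\frac{d}{dt}\varphi(t,x(t))$, and the
equations in (\ref{relax}) hold. Clearly $\Lambda\ge0$ on $\cC_r^\B(\bK)$.

If $\B\ne\mar$, substituting $(t,x(t),u'(t))$ maps $\cC_r^\B(\bS)$ into
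$\cC_r^\B(\Xi)$. Hence $L\ge0$ on $\cC_r^\B(\bS)$, by (i). If $\B=\mar$, then
$L$ is nonnegative on squares by (ii). It is nonnegative on the terms
$\sigma\psi$ in $t$ or in $x$, because $x(t)\in\bX$. Let $G=\sigma\psi$ be a
term in the controls. Since $u'=0$ on $[0,1/2)$,
\[
L(G)=\tfrac14(\ell_1+\ell_2)\bigl(G(0,\cdot)\bigr)
+\int_{1/2}^1G(u'(t),\xi^\circ)\,dt\ \ge0,
\]
again by (ii). Thus $(L,\Lambda)$ is feasible for $\bQ_r^\B$, and its cost is
$-\Gamma(\beta)$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pfmain}
We may assume that $\delta_r\to0$. We choose $\theta_1,\theta_2$ first. Let
$q_1=4$ and $q_2=4^4$. Recursively, let $q_{n+2}\ge q_{n+1}^4$ be a power of $2$
so large that
\[
2C(q_n)\,q_n/q_{n+2}\le\delta_r\qquad\text{for all }r\le r(q_{n+1}).
\]
Set
\[
\theta_1=\sum_{n\text{ odd}}\frac1{q_n},\qquad
\theta_2=\sum_{n\text{ even}}\frac1{q_n}.
\]
For large $r$, let $n$ be the largest index with $r(q_n)\le r$, and let
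$j\in\{1,2\}$ have the parity of $n$. Truncating the series for $\theta_j$ at
$n$ gives an integer $0\le p\le q_n$ with $|p-q_n\theta_j|\le2q_n/q_{n+2}$. By
Proposition \ref{fast}, $\inf\bQ_r^\A\ge-\delta_r$. Together with (\ref{zero}),
this shows that
\[
\min\bP=J^*=0\qquad\text{and}\qquad E_r^\A\le\delta_r\ \text{ for all large }r,
\]
\emph{whatever} the irrational numbers $\alpha_1,\alpha_2$ are.

Next, let $q\ge1$ and $k=qq_n$ with $q_n\ge2q^3$. For $j=1,2$, the number
$k\theta_j$ exceeds an integer by a positive amount, which is at most
$2qq_n/q_{n+1}\le2q/q_n^3\le k^{-2}$. So Proposition \ref{slow} applies, and
provides $\lambda_r$ and $\Gamma(\beta)$.

We now construct compact intervals $I_n$, rationals $\beta_n$ and increasing
orders $r_n$, starting from $I_1=I_2=[1/4,3/4]$. Given $I_n$, choose $\beta_n$
in its interior, and choose $r_n$ such that $\varepsilon_r\le\Gamma(\beta_n)$
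for all $r\ge r_n$. Once $r_{n+1}$ is known, choose a nondegenerate compact
interval
\[
I_{n+2}\subset I_n\cap(\beta_n-\lambda_{r_{n+1}},\,\beta_n)
\]
which contains no fraction with denominator at most $n$. Take $\alpha_1$ in all
the $I_n$ with $n$ odd, and $\alpha_2$ in all those with $n$ even. Both numbers
are irrational.

Let $r_n\le r<r_{n+1}$, and let $j\in\{1,2\}$ have the parity of $n$. Since
$\alpha_j\in I_{n+2}$, we have
$0<\beta_n-\alpha_j<\lambda_{r_{n+1}}\le\lambda_r$. Proposition \ref{slow} gives
$E_r^\B\ge\Gamma(\beta_n)\ge\varepsilon_r$.

Finally, the system has $2(14+44)+1=117$ states and $2\cdot15+4=34$ controls.
\qed

\subsection{Proof of Theorem \ref{converse}}\label{pfconverse}
We need a static estimate of a known kind, which we prove in order to cover
the marginal cone. The first half of the proof follows the lifting argument of
Schweighofer \cite{schweighofer}; see also \cite{hvz}. Let $\|F\|$ be the sum
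of the absolute values of the coefficients of $F$.

\begin{lemma}\label{static}
For every $D$ there are $C,c>0$ such that the following holds for all types
$\B$ and all large $r$. If $L\ge0$ on $\cC_r^\B(\bS)$ and $L(1)=1$, then
$L(F)\ge-Cr^{-c}\|F\|$ for every $F$ of degree at most $D$ which is nonnegative
on $\bS$. The same holds with $\bK$ in place of $\bS$.
\end{lemma}

\begin{proof}
By (\ref{order}), it suffices to treat $\LP$ and $\mar$. The proofs for $\bS$
and $\bK$ are identical. Let $\|F\|\le1$ and let $\epsilon>0$ be small. We show
that $L(F)\ge-3\epsilon$ once $r\ge\epsilon^{-O(1)}$, with constants depending
only on $D$ and the generators.

Scale the generators $\psi=(\psi_1,\dots,\psi_J)$ so that $\|\psi_j\|\le1$. Then
$1-\psi_j$ is a nonnegative combination of polynomials $1\pm G$, where $G$ is a
monomial. So it has a certificate of type $\LP$. By (\ref{telescope}) and the
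identity $2(1\pm G)=(1\pm G)^2+1-G^2$, it also has a Putinar certificate in its
own group of variables.

The linear generators provide an affine map $\iota$ such that $\iota\circ\psi$
is the identity. Put $\Delta(\eta)=|\eta-\psi(\iota(\eta))|^2$. If
$\eta\in[0,1]^J$ and $\Delta(\eta)=0$, then $\iota(\eta)\in\bS$. By the
\L{}ojasiewicz inequality, $\dist(\iota(\eta),\bS)$ is bounded on $[0,1]^J$ by a
constant times a positive power of $\Delta$. Hence, for a suitable constant
$C_2$,
\[
F_\epsilon:=F\circ\iota+2\epsilon+\epsilon^{-C_2}\Delta\ \ge\ \epsilon
\qquad\text{on }[0,1]^J.
\]
Expand $F_\epsilon$ in the tensor basis built from the Bernstein polynomials
$B_k(\eta)=\binom Nk\eta^k(1-\eta)^{N-k}$. Since $F_\epsilon$ has bounded
degree, its coefficients $f_{\mathbf k}$ differ from the values
$F_\epsilon(\mathbf k/N)$ by $O(\|F_\epsilon\|/N)$. For some
$N=\epsilon^{-O(1)}$ we thus have $0\le f_{\mathbf k}\le\epsilon^{-O(1)}$. As
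$\Delta\circ\psi=0$, substitution gives
\begin{equation}\label{bernstein}
F+2\epsilon=\sum_{\mathbf k}f_{\mathbf k}\prod_{j=1}^JB_{k_j}(\psi_j).
\end{equation}
This is a certificate of type $\LP$ and degree $O(N)$, which settles that type.

Now let $\B=\mar$. A univariate polynomial $P\ge0$ on $[0,1]$ can be written as
$\sigma_0+\eta\sigma_1+(1-\eta)\sigma_2$, with terms of degree at most
$\deg P+1$. So $P(\psi_j)$ has a certificate of type $\mar$ and degree
$O(1+\deg P)$. Cauchy--Schwarz and induction on the number of factors then give
\begin{equation}\label{holder}
\Bigl|L\Bigl(\prod_{j=1}^JP_j(\psi_j)\Bigr)\Bigr|
\le\prod_{j=1}^J\max_{[0,1]}|P_j|
\end{equation}
for arbitrary univariate $P_j$, when $r$ exceeds a constant times
$1+\max_j\deg P_j$. On $[0,1]$ we have $0\le B_k\le1$ and $|B_k'|\le N$. By
Jackson's theorem applied to $\sqrt{B_k}$, the polynomial $B_k$ is within
$\epsilon'$ of a square of degree $(N/\epsilon')^{O(1)}$ on $[0,1]$. Replace
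each $B_k$ in (\ref{bernstein}) by this square. The sum becomes a s.o.s., and by
(\ref{holder}) its value under $L$ changes by at most $\epsilon$, for a suitable
$\epsilon'=\epsilon^{O(1)}$. Hence $L(F)\ge-3\epsilon$.
\end{proof}

Suppose that $E_{r_*}^\A=0$. Then $E_{r_*}^\pos=0$. The pairs $(L,\Lambda)$ of
unit mass which are nonnegative on the cones of type $\pos$ and order $r_*$ form
a compact convex set. So the minimax theorem gives
$\min\bP=\inf\bQ_{r_*}^\pos=\sup\Phi$, where
\[
\Phi(\varphi)=\varphi(0,x_0)+\min_\bS(h+\cD\varphi)
+\min_\bK(H-\varphi(1,\cdot))
\]
and $\varphi$ ranges over the polynomials of degree at most $2r_*-\deg f$.
(Adding an affine function of $t$ to $\varphi$ leaves $\Phi$ unchanged and can
make both minima zero, which turns $\varphi$ into a subsolution.)

The function $\Phi$ is semialgebraic. Therefore
$\inf\{\|\varphi\|:\Phi(\varphi)\ge\min\bP-\epsilon\}$ is a finite
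semialgebraic function of $\epsilon>0$, and it grows at most polynomially as
$\epsilon\to0$. For small $\epsilon$ we can thus choose $\varphi$ with
$\Phi(\varphi)\ge\min\bP-\epsilon$ and $\|\varphi\|\le\epsilon^{-C_3}$, where
$C_3>0$ is a constant. For every $(L,\Lambda)$ feasible for $\bQ_r^\B$, Lemma
\ref{static} gives
\begin{align*}
L(h)+\Lambda(H)&=\varphi(0,x_0)+L(h+\cD\varphi)+\Lambda(H-\varphi(1,\cdot))\\
&\ge\min\bP-\epsilon-O(r^{-c}\epsilon^{-C_3}).
\end{align*}
The choice $\epsilon=r^{-c/(1+C_3)}$ completes the proof. \qed

\end{document}
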